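# A Cyclic Bayesian Truth Serum for Discrete and Continuous Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bayesian Truth Serum (RBTS) elicits binary signals from $n\ge3$ agents whose common prior is unknown to the center. Its successors handle finitely many signals, but for continuous signals they need some knowledge of the prior or a second round of reports. We present a one-round mechanism that takes the same two reports as RBTS, pays between 0 and 2, and applies to any signal space. It is strictly incentive compatible for every $n\ge3$, provided that signals are conditionally i.i.d., their densities are positive or satisfy a continuity condition, and different signals induce different predictions. If the densities are bounded above and away from zero, the cost of a lie is at least a constant times the squared distance between the two predictions involved. This constant does not depend on the number of signals, and the exponent is optimal. We also show that three agents are necessary: no mechanism with bounded scores that compares agents only in pairs achieves either guarantee.

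## Introduction

Much of the information that platforms collect from people is not a choice between two options. Participants in a sensing network report concentrations, crowd workers mark positions in an image, and survey respondents estimate prices. These reports often cannot be verified, so any reward for honesty must be computed from the reports of other participants.

The peer prediction method (Miller, Resnick, and Zeckhauser 2005) does this when the center knows the agents' common prior. The Bayesian Truth Serum (BTS) of Prelec (2004) replaces this knowledge with a second question, which asks each agent to predict the answers of the others, but it needs a large population. Witkowski and Parkes (2012) showed that three agents are enough for binary signals. Radanovic and Faltings (2014) and Kong and Schoenebeck (2018) then covered every finite signal space, by penalizing two agents who report the same signal and different predictions. This test relies on a coincidence that becomes rare as the number of signals grows, and that has probability zero for continuous signals.

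In this paper, we present the *Cyclic Bayesian Truth Serum* (CBTS), which needs no coincidence. Place three agents on a cycle, and multiply the likelihoods that each one assigns to the signal of the next. By Bayes' rule, honest reports give the same product in both directions around the cycle. CBTS rewards agents for the agreement of these two products. For conditionally i.i.d. signals, we obtain three results.

- CBTS is strictly incentive compatible for every $n\ge3$, every signal space and every admissible prior (Theorem 9). Admissibility asks for square-integrable likelihoods that are positive or have a continuous pair density, and for different signals to induce different predictions. The binary case recovers the guarantee of Witkowski and Parkes.
- If all densities lie in $[1/\beta,\beta]$, then misreporting a signal costs at least $\Delta^2/(17\beta^3)$, where $\Delta$ is the total variation distance between the predictions induced by the true and the reported signal (Theorem 10). Even a center that knows the prior cannot improve the exponent (Proposition 11).
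- No bounded mechanism that adds up pairwise comparisons is incentive compatible for all admissible priors on an interval (Theorem 4). On $d$ signals, such a mechanism can guarantee a cost of only $O(1/d)$, even for constant $\beta$ and $\Delta$ (Theorem 5). These two results cover all bounded two-agent mechanisms with the reports of BTS.

To our knowledge, CBTS is the first mechanism with these reports that is strictly incentive compatible for continuous signals without a parametric model or a parameter fitted to the prior.

## Related Work

Radanovic and Faltings (2013) extend RBTS to finitely many signals under a restriction on belief updates. Their divergence-based BTS (2014) removes the restriction and is the work closest to ours. It has a continuous version for sufficiently smooth priors, which compares the predictions of agents with nearby reports and has a parameter that must suit the prior. We borrow their idea of penalizing inconsistent reports. The difference is that our test is an exact identity, which holds however far apart the signals are.

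Zhang and Chen (2014) and Schoenebeck and Yu (2022) design mechanisms for small groups in which one agent predicts after seeing the report of another. These need either two rounds or a prediction for every report that the agent might see. CBTS collects one prediction per agent, and all reports are simultaneous. Schoenebeck and Yu, like Kong and Schoenebeck (2018), also compare truth-telling with other equilibria, which we do not.

For continuous signals, Kong et al. (2020) treat Gaussian models. Richardson and Faltings (2024) allow general distributions and need no prediction report, but assume a public prior and conditions on belief updates. Frongillo, Kash, and Monroe (2025) study binary mechanisms, including RBTS, when the underlying signals are real numbers.

Two of our ingredients are known from other contexts. The cycle identity is Kolmogorov's criterion for reversibility (see Kelly 1979). Prelec, Seung, and McCoy (2017) use the underlying Bayes relation between two agents' predictions to aggregate answers. Our prediction score follows the reduction from density estimation to classification (Gutmann and Hyvärinen 2010; Menon and Ong 2016).

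## The Setting

There are $n$ risk-neutral agents. Signals lie in a measurable space $\mathcal S$ with a reference probability measure $\lambda$. All densities, and all integrals over signals, are taken with respect to $\lambda$. On a finite set or a bounded interval, $\lambda$ is uniform.

The state of the world is a *type* $T$ with distribution $\pi$ on an arbitrary measurable space. Given $T=t$, the signals $S_1,\dots,S_n$ are independent with density $f(\cdot|t)$, where $f$ is jointly measurable. The pair $(\pi,f)$ is the *common prior*, which the agents know and the center does not. The marginal density and the *pair density* are

$$\mu(s)=\int f(s|t)\,d\pi(t),\qquad Q(s,z)=\int f(s|t)f(z|t)\,d\pi(t).$$

We assume throughout that $Q(s,s)<\infty$ for all $s$. A signal $s$ is *possible* if $\mu(s)>0$. It then induces a type posterior and a signal posterior,

$$d\pi_s(t)=\frac{f(s|t)}{\mu(s)}\,d\pi(t),\qquad p_s(z)=\frac{Q(s,z)}{\mu(s)}.$$

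We write $\Delta(s,x)=\frac12\int|p_s-p_x|$.

**Definition 1.** *A prior is*

- stochastically relevant *if $\Delta(s,x)>0$ for all possible signals $s\neq x$;*
- fully mixed *if $f(s|t)>0$ for all $s$ and $t$;*
- continuous *if $\mathcal S$ is a metric space with its Borel sets, $\lambda$ is positive on nonempty open sets, and $Q$ is continuous.*

*It is* admissible *if it is stochastically relevant and has at least one of the other two properties.*

Every prior on a finite set is continuous, even if some probabilities are zero. The binary priors of Witkowski and Parkes (2012) are admissible by their Lemma 5, which shows that the two signal posteriors differ.

All mechanisms in this paper ask every agent $i$ simultaneously for two reports:

- **Information report:** a signal $x_i\in\mathcal S$.
- **Prediction report:** a probability density $y_i:\mathcal S\to[0,\infty)$ for the signal of another agent.

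Her score $u_i$ is a function of all reports, averaged over any randomness of the mechanism. We assume that expected scores exist. Let $U_s(x,y)$ be agent $i$'s expected score when she observes $s$ and reports $(x,y)$, and every other agent $j$ reports $(S_j,p_{S_j})$.

**Definition 2.** *A mechanism is (strictly Bayes-Nash)* incentive compatible *for a prior if, for every agent and every possible $s$, the report $(s,p_s)$ maximizes $U_s$, and every maximizer has $x=s$ and $y=p_s$ almost everywhere. The* cost *of misreporting $s$ as $x$ is*

$$\operatorname{cost}(s\to x)=U_s(s,p_s)-\sup_y U_s(x,y).$$

For continuous priors, admissibility is the weakest assumption one could make. This follows from a lemma that we use several times.

**Lemma 1.** *Let the prior be continuous, let $s$ be possible, and let $c>0$. If $Q(x,z)=cQ(s,z)$ for almost every $z$ with $Q(s,z)>0$, then $f(x|t)=cf(s|t)$ for $\pi$-almost every $t$. In particular, $x$ is possible, $\pi_x=\pi_s$ and $p_x=p_s$.*

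*Proof.* The set $V=\{z:Q(s,z)>0\}$ is open, so by continuity the equality holds on all of $V$. We have $s\in V$ because $Q(s,s)\ge\mu(s)^2$. Thus $Q(x,s)=cQ(s,s)>0$, which gives $x\in V$ and $Q(x,x)=cQ(s,x)$. Therefore

$$\int\big(f(x|t)-cf(s|t)\big)^2d\pi(t)=Q(x,x)-2cQ(s,x)+c^2Q(s,s)=0.\tag{1}$$

□

**Proposition 2.** *If a continuous prior is not admissible, then no mechanism is incentive compatible for it, for any $n$.*

*Proof.* There are possible signals $s\ne x$ with $p_s=p_x$ almost everywhere. Lemma 1 gives $\pi_s=\pi_x$. Hence $U_s=U_x$, and these functions have the same maximizers. □

## Pairwise Truth Serums

In one of its forms, the divergence-based BTS for finite signal spaces selects a peer $j$ and pays agent $i$

$$R(y_i,x_j)-\mathbb 1[x_i=x_j]\,D(y_i,y_j),$$

where $R$ is a strictly proper scoring rule and $D$ is a divergence. We show that its limitations are shared by a large class of mechanisms.

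**Definition 3.** *A mechanism is* pairwise *if $u_i=h_i+\sum_{j\ne i}v_{ij}(x_i,y_i,x_j,y_j)$, where $h_i$ does not depend on agent $i$'s reports.*

Every mechanism for two agents is pairwise. The functions $v_{ij}$ need not be continuous.

### Four Priors

We construct four priors that a single peer can rarely help to tell apart. Given $\varepsilon>0$, let $\theta^2=\varepsilon/(2+2\varepsilon)$ and $H=2+9/\theta^2>20$. Define

$$M^0=\begin{pmatrix}2&2&1&1\\2&2+\varepsilon&1&1\\1&1&2&2\\1&1&2&2+\varepsilon\end{pmatrix},\qquad M^1=\begin{pmatrix}H&2&4&1\\2&H&4&1\\4&4&2&2\\1&1&2&2+\varepsilon\end{pmatrix},$$

$$M^2=\begin{pmatrix}H&2&1&1\\2&2+\varepsilon&1&1\\1&1&\frac12&\frac12\\1&1&\frac12&H\end{pmatrix},\qquad M^3=\begin{pmatrix}2&2&1&1\\2&H&4&1\\1&4&H&\frac12\\1&1&\frac12&H\end{pmatrix}.$$

Write $[u]=uu^\top$, let $e_1,\dots,e_4$ be the unit vectors, and put $\mathbf 1=(1,1,1,1)^\top$ and $v=(2,2,1,1)^\top/\sqrt2$. Then

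$$\begin{aligned}
M^0&=[\mathbf 1]+[e_1+e_2]+[e_3+e_4]+\varepsilon[e_2]+\varepsilon[e_4],\\
M^1&=[\mathbf 1]+[e_1+e_2]+\tfrac1{1+\varepsilon}[e_3+(1+\varepsilon)e_4]+[\tfrac3\theta e_1+\theta e_3]+[\tfrac3\theta e_2+\theta e_3],\\
M^2&=[v]+(H-2)[e_1]+\varepsilon[e_2]+(H-\tfrac12)[e_4],\\
M^3&=[v]+3[e_2+e_3]+(H-5)[e_2]+(H-\tfrac72)[e_3]+(H-\tfrac12)[e_4].
\end{aligned}\tag{2}$$

The vectors in each line are nonnegative and span $\mathbb R^4$. In particular, each matrix is positive definite.

Now let $\mathcal S$ be a finite set or a compact interval. Take nonnegative continuous functions $\chi=(\chi_1,\dots,\chi_4)^\top$ and $\psi_1,\psi_2,\dots$ with $\sum_l\sup\psi_l^2<\infty$, two signals $a,b$, and a measurable set $E$, such that

- $\chi(a)=e_1$, $\chi(b)=e_3$, and every $\psi_l$ vanishes at $a$ and $b$;
- for $z\notin E$, the vector $\chi(z)$ is a multiple of $e_2$ or of $e_4$.

For $m\in\{0,1,2,3\}$, define

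$$K^m(s,z)=\chi(s)^\top M^m\chi(z)+\sum_l\psi_l(s)\psi_l(z).$$

By Equation 2, we can write $K^m(s,z)=\sum_t g_t(s)g_t(z)$ with nonnegative continuous functions $g_t$, none identically zero. The choice

$$f(\cdot|t)=g_t\Big/\!\int g_t,\qquad \pi(t)\propto\Big(\int g_t\Big)^2\tag{3}$$

gives a continuous prior whose pair density is proportional to $K^m$. If two possible signals $s,x$ have the same posterior under such a prior, then Equation 1 and positive definiteness give some $c>0$ with

$$\chi(x)=c\chi(s)\quad\text{and}\quad\psi_l(x)=c\psi_l(s)\ \text{ for all } l.\tag{4}$$

The prior is therefore admissible whenever Equation 4 forces $x=s$.

**Lemma 3.** *Let $P^0,\dots,P^3$ be priors with pair densities proportional to $K^0,\dots,K^3$. Suppose that a pairwise mechanism with scores in $[0,2]$ is incentive compatible for $P^1$, $P^2$ and $P^3$. Then under $P^0$,*

$$U_a(a,p_a)-U_a(b,p_a)\le8\int_Ep_a.$$

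*Proof.* The posterior $p^m_z$ under $P^m$ is $K^m(z,\cdot)$, normalized. Row 1 of $M^0$ and $M^3$ and row 3 of $M^1$ and $M^2$ are all proportional to $(2,2,1,1)$. Hence

$$y:=p^0_a=p^3_a=p^1_b=p^2_b.$$

Let $F(z,y')$ be agent $i$'s score for $(a,y)$ minus her score for $(b,y)$ when all other agents report $(z,y')$. Then $|F|\le2$. Put

$$G^m=\int_{\{y>0\}}F(z,p_z^m)\,y(z)\,d\lambda(z).$$

Because the mechanism is pairwise, $G^m$ is the expected advantage of $(a,y)$ over $(b,y)$ under $P^m$ for an agent whose posterior is $y$. Incentive compatibility gives $G^1,G^2\le0\le G^3$, and so

$$G^0\le G^0-G^1-G^2+G^3.$$

Write the right-hand side as one integral, and consider $z\notin E$ with $y(z)>0$. There are two cases:

- If $\chi(z)$ is a multiple of $e_2$, then comparing second rows gives $p_z^0=p_z^2$ and $p_z^1=p_z^3$.
- If $\chi(z)$ is a multiple of $e_4$, then comparing fourth rows gives $p_z^0=p_z^1$ and $p_z^2=p_z^3$.

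In both cases the integrand is zero. On $E$ it is at most $8y(z)$. □

### Properties

**Theorem 4.** *Let $\mathcal S=[-1,1]$ and $n\ge2$. No pairwise mechanism with bounded scores is incentive compatible for all admissible continuous priors.*

*Proof.* Suppose there is one, and rescale its scores to $[0,2]$. Let $a=1$, $b=-1$ and $z^\pm=\max(\pm z,0)$. For integers $l\ge1$, put $\varphi_l(z)=\min\{1,l(1-|z|)\}$ and

$$\chi^l(z)=\big(z^+(1-\varphi_l(z)),\ z^+\varphi_l(z),\ z^-(1-\varphi_l(z)),\ z^-\varphi_l(z)\big)^\top.$$

Fix $N\ge2$. Apply the construction with $\chi=\chi^N$, $\varepsilon=2^{-N}$ and $E=\{z:|z|>1-1/N\}$. As the functions $\psi$, take $2^{-l/2}\chi_2^l$ and $2^{-l/2}\chi_4^l$ for all $l\neq N$.

The possible signals are the nonzero ones. In Equation 4, the condition on $\chi$ gives $x=cs$. The functions with $l=1$ give $|x|(1-|x|)=c|s|(1-|s|)$, and hence $x=s$. All four priors are thus admissible.

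The functions $g_t$ that define $P^0$ are $|z|$, $z^+$, $z^-$, and $2^{-l/2}\chi_2^l$, $2^{-l/2}\chi_4^l$ for *all* $l\ge1$. So $P^0$ does not depend on $N$. Letting $N\to\infty$ in Lemma 3 yields $U_a(a,p_a)\le U_a(b,p_a)$, which contradicts incentive compatibility for $P^0$. □

On a finite signal space, the same obstacle makes incentives weak.

**Theorem 5.** *For every even $d\ge4$, there is an admissible prior on $d$ signals with $1/5\le f\le5$, and there are signals $a,b$ with $\Delta(a,b)=1/3$, such that the following holds for every $n\ge2$. Any pairwise mechanism with scores in $[0,2]$ that is incentive compatible for all fully mixed admissible priors has $\operatorname{cost}(a\to b)\le16/d$.*

*Proof.* Partition the signals into $\{a\}$, a block of $d/2-1$ signals, $\{b\}$, and a second block of $d/2-1$ signals. Let $\chi_1,\dots,\chi_4$ be the indicators of these parts, let $E=\{a,b\}$, and let $\varepsilon=1/400$. Use a single function $\psi$ with values in $[0,1/20]$ that vanishes on $E$ and is injective on each block. Equation 4 then forces $c=1$ and $x=s$.

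We can choose $P^1,P^2,P^3$ to be fully mixed. The first vector in each line of Equation 2 gives a strictly positive function. Split its term into equal parts, one for each remaining term of $K^m$. This arranges the functions in pairs $(g,g')$ with $g>0$ and $g'\ge0$. Replace each pair by

$$\eta g+\sqrt{1-\eta^2}\,g'\qquad\text{and}\qquad\sqrt{1-\eta^2}\,g-\eta g'.$$

This leaves $K^m$ unchanged, and both functions are positive for small $\eta>0$.

For $P^0$, use in Equation 3 the sixteen functions

$$g_\sigma=\sqrt{\tfrac32}+\sigma_1\frac{\chi_1+\chi_2-\chi_3-\chi_4}{\sqrt2}+\frac{\sigma_2\chi_2+\sigma_3\chi_4}{20}+\sigma_4\psi,\qquad\sigma\in\{\pm1\}^4.$$

The average of $g_\sigma(s)g_\sigma(z)$ over $\sigma$ is $K^0(s,z)$. All values lie in $[0.41,2.04]$, so $1/5\le f\le5$. The posterior $p_a$ equals $4/3$ on the first two parts and $2/3$ on the last two, and $p_b$ is the reverse. Hence $\Delta(a,b)=1/3$ and $\int_Ep_a=2/d$, and Lemma 3 gives the bound. □

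## Cyclic Bayesian Truth Serum

We now show that a comparison among three agents overcomes both limitations.

### Proper Scoring Rules

The binary quadratic rule is given by $R_q(\tau,1)=2\tau-\tau^2$ and $R_q(\tau,0)=1-\tau^2$. Its usual extension to densities is unbounded. We instead read a density $y$ as the odds that a point is a real signal rather than a draw from $\lambda$. With $\tau=y/(1+y)$, define

$$R(y,z)=\frac12R_q(\tau(z),1)+\frac12\int R_q(\tau(w),0)\,d\lambda(w)\ \in[0,1].$$

**Lemma 6 (Strict Properness).** *If $z$ has density $p$, then reporting $y$ instead of $p$ lowers the expectation of $R(\cdot,z)$ by*

$$\frac12\int\frac{(p-y)^2}{(1+p)(1+y)^2}.$$

*Proof.* The expected score is $\frac12\int\big(1+2p\tau-(1+p)\tau^2\big)$. At each point, the integrand is largest at $\tau^*=p/(1+p)$, and falls short of this maximum by $(1+p)(\tau^*-\tau)^2$. Finally, $\tau^*-\tau=(p-y)/((1+p)(1+y))$. □

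### The CBTS Mechanism

For agent $i$, let $j=i+1$ and $k=i+2$ (modulo $n$). Multiply the reported densities around the cycle in each direction:

$$A_i=y_i(x_j)\,y_j(x_k)\,y_k(x_i),\qquad B_i=y_i(x_k)\,y_k(x_j)\,y_j(x_i).$$

Their agreement is measured by

$$C(A,B)=\frac{4AB}{(A+B)^2},\qquad C(0,0)=0.$$

This function takes values in $[0,1]$ and equals 1 exactly when $A=B>0$. It is unchanged when both arguments are multiplied by the same positive number. The CBTS score is

$$u_i=\underbrace{C(A_i,B_i)}_{\text{information score}}+\underbrace{R(y_i,x_k)}_{\text{prediction score}}.$$

**Example 1 (Binary signals).** In the running example of Witkowski and Parkes (2012), the posterior probability of a high signal $h$ is $0.764$ after observing $h$ and $0.339$ after observing $l$. Suppose the three signals are $h,l,h$. We may use probabilities in place of densities, since common factors cancel. Truthful reports give

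$$A_1=0.236\cdot0.339\cdot0.764,\qquad B_1=0.764\cdot0.236\cdot0.339,$$

and an information score of 1. If agent 1 keeps her prediction but reports $l$, the last factors become $0.236$ and $0.661$. Her information score drops to $0.472$.

**Example 2 (Gaussian signals).** Let $S_i$ be a Gaussian type plus independent Gaussian noise, with positive variances and all parameters unknown to the center. The signal posterior is Gaussian with some variance $\sigma^2$ and a mean that is affine in $s$ with slope $\gamma\in(0,1)$. We can take any $\lambda$ with a positive Lebesgue density, since this density cancels from $A_i/B_i$. An agent who observes $s$ and reports $(x,p_s)$ against truthful peers receives the information score

$$\operatorname{sech}^2\!\left(\frac{\gamma(x-s)(S_k-S_j)}{2\sigma^2}\right).$$

Almost surely, this is maximized only at $x=s$.

### Incentive Compatibility

Fix a possible signal $s$. In this section, probabilities are conditional on $S_i=s$, and agents $j$ and $k$ are truthful. The first lemma says that the information score compares the odds that agent $i$ assigns to her peers' signals with the odds implied by her reported signal.

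**Lemma 7 (Cycle).** *Write $z=S_j$ and $w=S_k$. Almost surely, $Q(s,z)$, $Q(s,w)$ and $Q(z,w)$ are positive, and the information score of the report $(x,y)$ is*

$$C\big(y(z)Q(x,w),\ y(w)Q(x,z)\big).$$

*In particular, the report $(s,p_s)$ has information score 1 almost surely.*

*Proof.* The pair $(z,w)$ has density $\mu(s)^{-1}\int f(s|t)f(z|t)f(w|t)\,d\pi(t)$. This density vanishes wherever one of the three values of $Q$ does. So all three are almost surely positive, and $z$ and $w$ are then possible. We have

$$A_i=y(z)\,\frac{Q(z,w)}{\mu(z)}\,\frac{Q(w,x)}{\mu(w)},\qquad B_i=y(w)\,\frac{Q(w,z)}{\mu(w)}\,\frac{Q(z,x)}{\mu(z)}.$$

Since $Q$ is symmetric, the positive factor $Q(z,w)/(\mu(z)\mu(w))$ cancels. For the report $(s,p_s)$, both remaining arguments equal $Q(s,z)Q(s,w)/\mu(s)>0$. □

**Lemma 8 (Detection).** *If the prior is admissible and $x\ne s$, then the report $(x,p_s)$ has expected information score strictly below 1.*

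*Proof.* Let $V=\{z:Q(s,z)>0\}$. Put $r(z)=Q(x,z)/Q(s,z)$ on $V$ and $r=0$ elsewhere. By Lemma 7, the information score is almost surely $C(r(S_k),r(S_j))$. Suppose that its expectation is 1. Then $r(S_j)=r(S_k)>0$ almost surely.

Given the type, these two variables are independent, and independent variables that are almost surely equal are almost surely constant. Thus, for $\pi_s$-almost every $t$, the number $c(t)=\int r(z)f(z|t)\,d\lambda(z)$ is positive and finite, and

$$r(z)=c(t)\quad\text{for almost every } z\text{ with } f(z|t)>0.\tag{5}$$

We consider the two kinds of admissible prior in turn.

1. *The prior is fully mixed.* Then $V=\mathcal S$, and Equation 5 for a single $t$ shows that $r$ is constant almost everywhere. Hence $p_x=p_s$ almost everywhere, contradicting stochastic relevance.

2. *The prior is continuous.* We first show that $c(t)=r(s)$ for $\pi_s$-almost every $t$. By Equation 5 and Fubini's theorem, almost every $z$ satisfies
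$$\pi_s\{t:f(z|t)>0,\ c(t)\ne r(z)\}=0.$$
Nonempty open sets have positive measure, so there is a sequence of such points $z_N\to s$. Fix $\eta>0$, and let $Z=\{t:|c(t)-r(s)|>\eta\}$. The function $r$ is continuous on the open set $V$, which contains $s$. For large $N$ we thus have $|r(z_N)-r(s)|\le\eta$, and therefore
$$\int_Zf(s|t)f(z_N|t)\,d\pi(t)=0.$$
Moreover, $f(z_N|\cdot)\to f(s|\cdot)$ in $L^2(\pi)$, because the squared distance is $Q(z_N,z_N)-2Q(z_N,s)+Q(s,s)$. Passing to the limit gives $\int_Zf(s|t)^2d\pi(t)=0$, so $\pi_s(Z)=0$.

   Since $\eta$ was arbitrary, $r(S_j)=r(s)>0$ almost surely. The density $p_s$ of $S_j$ is positive on $V$, so $r=r(s)$ almost everywhere on $V$. By Lemma 1, $x$ is possible and $p_x=p_s$. This again contradicts stochastic relevance. □

**Theorem 9.** *On every signal space, CBTS is incentive compatible for every $n\ge3$ and all admissible priors. In particular, for $n\ge3$ it is incentive compatible for every continuous prior for which any mechanism is.*

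*Proof.* By Lemmas 6 and 7, the truthful report maximizes both components of the expected score. If $y$ differs from $p_s$ on a set of positive measure, then the expected prediction score is strictly smaller by Lemma 6.

Otherwise, $y$ and $p_s$ almost surely agree at $S_j$ and $S_k$, so the report $(x,y)$ has the same expected score as $(x,p_s)$. For $x\ne s$, its expected information score is strictly smaller by Lemma 8. The last claim follows from Proposition 2. □

By Theorem 4, no mechanism with bounded scores gives this guarantee for $n=2$.

### The Cost of a Lie

Strict incentives are of little use if they vanish as the signal space grows. The next bound allows a lying agent to adjust her prediction in any way she likes.

**Theorem 10.** *Let $n\ge3$, and suppose that $1/\beta\le f(z|t)\le\beta$ for all $z$ and $t$. Then CBTS satisfies, for all signals $s$ and $x$,*

$$\operatorname{cost}(s\to x)\ge\frac{\Delta(s,x)^2}{17\beta^3}.$$

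*Proof.* Write $p=p_s$ and $q=p_x$. Both take values in $[1/\beta,\beta]$. Let $\delta(A,B)=|A-B|/(A+B)$, with $\delta(0,0)=1$, so that $C=1-\delta^2$. Fix a report $(x,y)$ and put

$$D_1(z)=\delta(p(z),y(z)),\qquad D_2(z,w)=\delta\big(y(z)q(w),\,y(w)q(z)\big).$$

Let $L_1$ and $L_2$ be the expected losses in prediction score and information score, relative to the truthful report.

We have $(p+y)/(1+y)\ge\min(p,1)$ and $\min(p,1)^2/(1+p)\ge1/(2\beta^2)$. Also, the density of $(S_j,S_k)$ is $\int f(z|t)f(w|t)\,d\pi_s(t)\ge p(z)/\beta$. Lemmas 6 and 7 therefore give

$$L_1\ge\frac1{4\beta^2}\int D_1^2,\qquad L_2\ge\frac1\beta\iint p(z)D_2(z,w)^2.\tag{6}$$

Next, we claim that

$$\delta\big(p(z)q(w),\,p(w)q(z)\big)\le D_1(z)+D_2(z,w)+D_1(w).\tag{7}$$

If $y(z)y(w)=0$, the right-hand side is at least 1. Otherwise, all arguments are positive, and $\delta(A,B)=\tanh(\frac12|\ln(A/B)|)$. The claim then follows from

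$$\frac{p(z)q(w)}{p(w)q(z)}=\frac{p(z)}{y(z)}\cdot\frac{y(z)q(w)}{y(w)q(z)}\cdot\frac{y(w)}{p(w)},$$

because $\tanh$ is increasing and subadditive on $[0,\infty)$.

Integrating $p(z)q(w)-p(w)q(z)$ over $w$ gives $p(z)-q(z)$. Using this, then symmetry in $z$ and $w$, and then Equation 7, we obtain

$$\begin{aligned}\Delta(s,x)&\le\frac12\iint|p(z)q(w)-p(w)q(z)|\\&=\iint p(z)q(w)\,\delta\big(p(z)q(w),\,p(w)q(z)\big)\\&\le\int(p+q)D_1+\iint p(z)q(w)D_2(z,w).\end{aligned}$$

Now $\int(p+q)^2\le4\beta$ and $\iint p(z)q(w)^2\le\beta$. By the Cauchy–Schwarz inequality and Equation 6,

$$\Delta(s,x)\le\sqrt{16\beta^3L_1}+\sqrt{\beta^2L_2}\le\sqrt{(16\beta^3+\beta^2)(L_1+L_2)}.$$

Since $\beta\ge1$, the result follows. □

For the priors of Theorem 5, the lie that costs at most $16/d$ under pairwise mechanisms thus costs at least a fixed positive amount under CBTS. We have not optimized the constants, so this separation is one for large $d$. The exponent in Theorem 10 is optimal, by a standard monotonicity argument.

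**Proposition 11.** *Let $\mathcal S=[-1,1]$, with two equally likely types and $f(z|\pm)=1\pm z/2$. For every $n$, every mechanism with scores in $[0,2]$ and every integer $N\ge1$, there are signals with $\Delta(s,x)=1/(8N)$ and $\operatorname{cost}(s\to x)\le64\,\Delta(s,x)^2$.*

*Proof.* Here $\pi_s(\pm)=\frac12\pm\frac s4$ and $p_s(z)=1+sz/4$, so $\Delta(s,x)=|s-x|/16$. Let $W_\pm(x)$ be the expected score of the report $(x,p_x)$ given the type, and let $\Gamma=(W_+-W_-)/4\in[-\frac12,\frac12]$. Then $U_s(x,p_x)=\frac12(W_+(x)+W_-(x))+s\Gamma(x)$, and hence

$$\operatorname{cost}(s\to x)+\operatorname{cost}(x\to s)\le(x-s)\big(\Gamma(x)-\Gamma(s)\big).$$

Divide $[-1,1]$ into $N$ equal intervals and sum this inequality over their pairs of endpoints. The $2N$ costs add up to at most $2/N$, so one of them is at most $1/N^2$. □

## Other Properties & Discussion

Every CBTS score is defined and lies in $[0,2]$, even for predictions that vanish or are unbounded. The mechanism thus keeps the ex post individual rationality and the budget bound of RBTS. It also tolerates small relative errors in predictions.

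**Proposition 12.** *Suppose agents $j$ and $k$ report their true signals, together with predictions that are pointwise within a factor $e^{\pm\eta}$ of their posteriors. Then agent $i$ gains at most $4\eta$ in expectation by deviating from the truthful report.*

*Proof.* Fix any report of agent $i$, and compare with exactly truthful peers. Her prediction score is unaffected. If $A_iB_i=0$, her information score remains 0. Otherwise it equals $\operatorname{sech}^2(\ell/2)$ with $\ell=\ln(A_i/B_i)$. This function is $\frac12$-Lipschitz, and $\ell$ moves by at most $4\eta$. So the score of every report moves by at most $2\eta$, and the truthful report was optimal before the change. □

CBTS evaluates densities at points, so its scores are not continuous with respect to total variation. This cannot be avoided.

**Proposition 13.** *Let $\mathcal S=[-1,1]$ and $n\ge2$. Suppose that a mechanism has bounded scores that, for fixed information reports, are jointly continuous in the predictions with respect to total variation. Then it is not incentive compatible for all admissible priors.*

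*Proof.* Suppose it is. Let $P$ be the prior of Proposition 11, and let $a=\frac12$ and $b=-\frac12$. Obtain $P_N$ from $P$ by exchanging the signals $z$ and $-z$ whenever $\big||z|-\frac12\big|<1/N$. This prior is fully mixed and admissible, and its type posterior at $b$ is that of $P$ at $a$.

As $N\to\infty$, we have $p^N_b\to p_a$ in total variation. For $z\ne a,b$, we have $p_z^N\to p_z$, and the two priors eventually have the same conditional densities at $z$. By dominated convergence, $U^N_b(x,p^N_b)\to U_a(x,p_a)$ for every $x$. Incentive compatibility for each $P_N$ then gives $U_a(b,p_a)\ge U_a(a,p_a)$, which contradicts incentive compatibility for $P$. □

For priors that are both fully mixed and continuous, the center does not even need the reference measure. In particular, it need not know whether real-valued signals are discrete or continuous.

**Proposition 14.** *Let $\mathcal S$ be a separable metric space, let $n\ge3$, and let predictions be Borel probability measures. There is a single mechanism with scores in $[0,2]$ that is incentive compatible for every prior that is stochastically relevant, fully mixed and continuous on the support of some Borel reference measure $\lambda$.*

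*Proof.* Let $O_1,O_2,\dots$ be a base of open sets that is closed under finite intersections. Use the prediction score $\sum_l2^{-l}R_q(y_i(O_l),\mathbb 1[x_k\in O_l])$. It is strictly proper, because the values on these sets determine a probability measure.

In $A_i$ and $B_i$, replace each value $y(x)$ by the mass that $y$ assigns to the open ball of radius $1/N$ around $x$. The information score is the lower limit of $C(A_i,B_i)$ as $N\to\infty$.

Consider a report $(x,p_s)$ against truthful peers. If $x$ is outside the support of $\lambda$, both products are eventually zero, and the information score is 0. Otherwise, divide both products by the $\lambda$-measures of the three balls. By continuity, they converge to the positive products used by CBTS, so the two mechanisms give the same information score. By Lemmas 7 and 8, its expectation is 1 exactly when $x=s$. Any other prediction strictly loses in the prediction score and cannot raise the information score above 1. □

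## Conclusion

Checking Bayes' rule around a cycle of three agents extends the guarantee of the Robust Bayesian Truth Serum from binary signals to admissible priors on any signal space. The population size, the two reports and the payment range stay the same. For densities bounded above and away from zero, the guarantee on the cost of a lie does not depend on the number of signals. Bounded pairwise mechanisms achieve neither property.

Like RBTS, the mechanism assumes a common prior, and our results do not exclude untruthful equilibria. We leave open whether truth-telling can be made the best-paid equilibrium in this generality, and whether priors whose signal distributions have no common reference measure can be handled.
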